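\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbin{\Box}}

\begin{document}
\title{Existence and Generic Non-existence Theorems on Quasi-variational Inequalities of Radner Type over Lebesgue Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the quasi-variational inequality of an exchange economy with commodity space $L^2$, $n$ agents, $S$ spot markets and an arbitrage-free space of nominal transfers between these markets. The operators are continuous and monotone, marginal utilities are positive and order bounded, and every agent owns something in every market. We prove that the problem is solvable for all such data if and only if the asset market is complete across those spot markets which are not purely atomic. It is solvable for every transfer space if all agents but one are separable across markets. Non-existence is moreover typical. Let $n,S\ge2$, let no market be purely atomic, and consider concave utilities with Lipschitz gradients, where gradients and endowments lie between positive constants. In the $C^1$ topology on order intervals, an open dense set of these economies has no Radner equilibrium for any transfer space of dimension at most $\min\{n,S\}-2$. As an application, we give a continuous-time economy with two agents, two goods, two budgets and delayed integral utilities which has no equilibrium with markets clearing at almost every instant.
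\end{abstract}

\section{Introduction}

Many market equilibria can be written as a quasi-variational inequality (QVI) in which the constraint on the allocation depends on the price alone. Given a price set $D$, a constraint map $K$ and operators $f,F$, the problem QVI$(F,f,K)$ asks for $\bar p\in D$ and $\bar x\in K(\bar p)$ with
\begin{equation}\label{general}
\langle f(\bar x),p-\bar p\rangle+\langle F(\bar x),y-\bar x\rangle\ge0\quad\text{for all }(p,y)\in D\times K(\bar p).
\end{equation}
Aussel et al.\ \cite{ADMS} solved it in finite dimensions in order to treat the sequential trading model of Radner \cite{Radner}, where each agent faces several budget constraints. Sultana and Valecha \cite{SV} carried it over to Banach spaces, and applied it to the time-dependent economy of Donato et al.\ \cite{DMV}. Their theorems require norm compactness of $D$ and of the (truncated) range of $K$. A budget set in $L^2([0,T],\R^m)$, however, contains the order interval below the endowment, which is not compact unless the endowment vanishes. So it remains to decide whether the Radner problem is solvable in such spaces.

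There are good reasons to expect that it is. With one budget and infinitely many commodities, equilibria exist by the theorems of Bewley \cite{Bewley} and Mas-Colell \cite{MC}. With finitely many commodities and several budgets linked by nominal assets, they exist by the theorems of Cass \cite{Cass} and Werner \cite{Werner}. Even with real assets they exist generically \cite{DS}. The familiar failures come from real assets \cite{Hart,BG}, from infinitely many states \cite{MZ}, or from unbounded marginal utilities \cite{AM91}.

In this article we show that the two existence theories cannot be combined, although none of these three features is present. We also locate the boundary of existence. The assumptions (H1), (H2) and the class of smooth economies are defined in Section \ref{prel}. The results are as follows.
\begin{itemize}
\item Under (H1) and (H2), solutions exist for all data exactly when the asset market is complete across the spot markets which are not purely atomic (Theorem \ref{dichotomy}). They exist for every asset market when all agents but one are separable across spot markets, up to a compact term (Theorem \ref{existence}). No compactness of prices or budget sets is assumed.
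\item If there are $n\ge2$ agents and $S\ge2$ spot markets, none purely atomic, then an open dense set of smooth economies has no solution for any transfer space of dimension at most $\min\{n,S\}-2$ (Theorem \ref{generic}). This bound is sharp. For $n\ge S$ it covers every incomplete asset market.
\item Two agents and two budgets suffice to reproduce any variational inequality with a Lipschitz, uniformly bounded operator on the order interval $\{0\le z\le1\}$ of $L^2[0,1]$. Existence already fails for integral utilities with fixed time lags (Theorem \ref{universal}).
\end{itemize}
We know of no earlier non-existence result with finitely many spot markets, nominal assets and preferences of Bewley's kind.

Several ideas are borrowed. The existence proof combines Negishi's weights \cite{Negishi}, Cass's device of fixing the state prices of one agent \cite{Cass}, and Minty's monotonicity argument. The negative results start from Grossman's view of an incomplete market as a game between planners of the separate markets \cite{Grossman}. We make one planner imitate another, as in the imitation games of McLennan and Tourky \cite{MT}. Ergodic obstructions to measurable fixed points, which we use in the last example, appear in \cite{OO,Simon}.

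\section{Preliminaries and notations}\label{prel}

Let $\mu$ be a finite Borel measure on a Polish space $\Omega$ of commodities. We fix a partition of $\Omega$ into Borel sets $\Omega_1,\dots,\Omega_S$ of positive measure, called spot markets. Put $L=L^2(\mu)$, with positive cone $L_+$, and
\[
\langle p,x\rangle_s=\int_{\Omega_s}px\,d\mu,\qquad p\bx x=(\langle p,x\rangle_s)_{s=1}^S .
\]
A vector $\nu\in\R^S$ is identified with the function equal to $\nu_s$ on $\Omega_s$. Products and quotients are pointwise, and $\nu\cdot\nu'$ is the Euclidean inner product. A market is \emph{diffuse} if $\mu$ is not purely atomic on it, and $N$ denotes the set of diffuse markets. For $s\notin N$, order intervals of $L^2(\Omega_s)$ are norm compact.

A \emph{transfer space} is a subspace $W\subset\R^S$ with $W\cap\R^S_+=\{0\}$. By Stiemke's lemma, the set $W^\perp_{++}$ of strictly positive vectors in $W^\perp$ is non-empty. We call $W$ \emph{complete on $N$} if the restrictions to $N$ of the vectors of $W^\perp$ form a space of dimension at most one. When every market is diffuse, this is the usual completeness condition $\dim W=S-1$.

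There are $n\ge2$ agents, with endowments $e_i$ and operators $F_i$. We write $e=\sum_ie_i$ and $g_i=-F_i$, and assume:
\begin{itemize}
\item[(H1)] $e_i\in L_+$, $e>0$ a.e., and $\langle1,e_i\rangle_s>0$ for all $i,s$;
\item[(H2)] each $F_i:L_+\to L$ is continuous and monotone, and there are $a,b\in L$ with $a>0$ a.e.\ such that $a\le g_i(x)\le b$ for all $x\in[0,e]$.
\end{itemize}
The budget sets are
\[
M_i(p)=\{y\in L_+:\ p\bx(y-e_i)\in W-\R^S_+\}.
\]
Our instance of (\ref{general}) is to find $\bar p\in L_+$ and $\bar x_i\in M_i(\bar p)$ such that
\begin{equation}\label{qvi}
\Big\langle\sum_i(e_i-\bar x_i),p-\bar p\Big\rangle+\sum_i\langle F_i(\bar x_i),y_i-\bar x_i\rangle\ge0
\end{equation}
for all $p\in L_+$ and $y_i\in M_i(\bar p)$.

A \emph{smooth utility} is a concave differentiable function $U:L\to\R$ whose gradient is Lipschitz and satisfies $a\le\nabla U(x)\le b$ for all $x$, with constants $a,b>0$. A \emph{smooth economy} $\E=(U_i,e_i)_{i\le n}$ consists of smooth utilities and of endowments lying between positive constants. It satisfies (H1) and (H2) with $g_i=\nabla U_i$. We topologize the smooth economies with $n$ agents by the pseudometrics
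\begin{equation}\label{top}
\max_i\Big(\|e_i-e_i'\|_\infty+\sup_{0\le x\le r}\|\nabla U_i(x)-\nabla U_i'(x)\|\Big),\qquad r=1,2,\dots
\end{equation}

Let $X=\{x\in L_+^n:\sum_ix_i=e\}$. For $x\in X$ and a strictly positive $n\times S$ matrix $\lambda$ with rows $\lambda_i$, put
\[
q_i=g_i(x_i)/\lambda_i,\qquad P(\lambda,x)=\max_iq_i,\qquad w_i(\lambda,x)=P(\lambda,x)\bx(x_i-e_i),
\]
and define the gap function
\begin{equation}\label{gap}
\Delta(\lambda,x)=\int_\Omega\sum_i(P-q_i)x_i\,d\mu=\max_{y\in X}\sum_i\langle q_i,y_i-x_i\rangle .
\end{equation}
The integrand is non-negative.

\begin{lemma}\label{kkt}
Under (H1) and (H2), $(p,x)$ solves QVI (\ref{qvi}) if and only if $x\in X$ and there are $\lambda_i\in W^\perp_{++}$ with
\[
p=P(\lambda,x),\qquad\Delta(\lambda,x)=0,\qquad w_i(\lambda,x)\in W\ \text{ for all }i.
\]
In that case, for all $i,j,s$,
\begin{equation}\label{ratio}
\lambda_{is}/\lambda_{js}\le\langle g_i(x_i),e\rangle\big/\langle g_j(x_j),e_i\rangle_s .
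\end{equation}
\end{lemma}

\begin{proof}
Let $(p,x)$ be a solution. The price inequality gives $\sum_ix_i\le e$ and $\langle p,e-\sum_ix_i\rangle=0$. Testing with $y_i=x_i+1_{\{p=0\}}$ shows that $p>0$ a.e., so $x\in X$.

Now $x_i$ maximizes $\langle g_i(x_i),\cdot\rangle$ on $M_i(p)$, and $p\bx(0-e_i)$ is interior to $W-\R^S_+$. By the Lagrange multiplier theorem there is a normal vector $\lambda_i$ to $W-\R^S_+$ at $w_i=p\bx(x_i-e_i)$ such that $x_i$ maximizes $\langle g_i(x_i)-\lambda_ip,\cdot\rangle$ on $L_+$. Thus $g_i(x_i)\le\lambda_ip$, with equality where $x_i>0$. Hence $\lambda_i$ is strictly positive, $p=P$ and $\Delta=0$. Normality gives $\lambda_i\in W^\perp$ and $\lambda_i\cdot w_i=0$, whence $w_i\in W$.

Conversely, the stated conditions give $x_i\in M_i(p)$ and, for $y\in M_i(p)$,
\[
\langle g_i(x_i),y-x_i\rangle\le\lambda_i\cdot\big(p\bx(y-e_i)-w_i\big)\le0 .
\]
Finally, (\ref{ratio}) follows from
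\[
\frac{\lambda_{is}}{\lambda_{js}}\langle g_j(x_j),e_i\rangle_s\le\langle\lambda_ip,e_i\rangle=\langle g_i(x_i),x_i\rangle-\lambda_i\cdot w_i\le\langle g_i(x_i),e\rangle.\qedhere
\]
\end{proof}

Let $\rho\in\R^S$ be strictly positive. Replacing every $\lambda_i$ by $\lambda_i/\rho$ multiplies $q_i$, $P$, $w_i$ and the integrand of (\ref{gap}) by $\rho$. It turns solutions for $W$ into solutions for $\rho W$. We call this operation \emph{rescaling}. It preserves $\dim W$ and completeness on $N$.

We use two classical facts on variational inequalities (see \cite{KS}). A continuous operator on a non-empty compact convex set of finite dimension admits a solution. A strongly monotone Lipschitz operator on a non-empty closed convex subset of a Hilbert space admits exactly one. We also need the following theorem of Lin and Sternfeld.

\begin{theorem}[\cite{LS}]\label{LS}
If a convex subset $C$ of a normed space is not totally bounded, there is a Lipschitz map $\gamma:C\to C$ with $\inf_{z\in C}\|z-\gamma(z)\|>0$.
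\end{theorem}

The next lemma is a case of convex $C^{1,1}$ interpolation (see \cite{ALM}). We include a proof because we need to control the range of the gradient.

\begin{lemma}\label{interp}
Let $H_1,H_2$ be Hilbert spaces, let $C\subset H_1$ be non-empty and bounded, and let $h:C\to H_2$ be $\ell$-Lipschitz. There is a convex function $\phi$ on $H_1\times H_2$ such that $\nabla\phi$ is $(1+\ell^2)$-Lipschitz, takes its values in the closed convex hull of the graph of $h$, and satisfies
\[
\nabla\phi(z,0)=(z,h(z))\quad\text{for all }z\in C.
\]
\end{lemma}

\begin{proof}
Put $v_z=(z,h(z))$, $\sigma=(1+\ell^2)^{-1}$ and
\begin{align*}
\psi(u)&=\sup_{z\in C}\Big\{\langle v_z,u\rangle-\tfrac12\|z\|^2+\tfrac\sigma2\|v_z\|^2\Big\},\\
\phi(u)&=\min_{u'}\Big\{\psi(u')+\tfrac1{2\sigma}\|u-u'\|^2\Big\}.
\end{align*}
The Moreau envelope $\phi$ is convex with $\sigma^{-1}$-Lipschitz gradient, and $\nabla\phi(u)=v$ if and only if $v\in\partial\psi(u-\sigma v)$. Since $\psi(u+d)-\psi(u)\le\sup_z\langle v_z,d\rangle$, all subgradients of $\psi$ lie in the closed convex hull of the $v_z$. At the point $(z,0)-\sigma v_z$, the term of index $z$ in the supremum exceeds the term of index $y$ by
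\[
\tfrac12\|z-y\|^2-\tfrac\sigma2\|v_z-v_y\|^2\ge0 .
\]
So $v_z$ is a subgradient of $\psi$ at that point, and $\nabla\phi(z,0)=v_z$.
\end{proof}

\section{Existence and Non-existence Theorems on Quasi-variational Inequality Problems}

\subsection{Case of Complete Markets or Separable Operators}

We call $F_i$ \emph{asymptotically separable} if
\[
\liminf_k\langle F_i(x^k),x^k-x\rangle_s\ge0\quad\text{for every }s,
\]
whenever $x^k\rightharpoonup x$ in $[0,e]$. This holds if $F_i=F'+F''$, where $\langle F'(x)-F'(y),x-y\rangle_s\ge0$ for each $s$ and $F''([0,e])$ is relatively compact. In particular it holds for a concave utility which is additive across spot markets.

\begin{theorem}\label{existence}
Assume (H1), (H2) and one of the following conditions:
\begin{itemize}
\item[(i)] $W$ is complete on $N$;
\item[(ii)] all the operators $F_i$, with at most one exception, are asymptotically separable.
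\end{itemize}
Then QVI (\ref{qvi}) has a solution.
\end{theorem}

\begin{proof}
After rescaling we may assume $\one=(1,\dots,1)\in W^\perp$. Put
\[
B=\langle b,e\rangle,\quad\kappa=\frac{B}{\min_{i,s}\langle a,e_i\rangle_s}\ge1,\quad
\Lambda=\Big\{\nu\in W^\perp:\tfrac1{3\kappa}\le\nu_s\le3\kappa\ \ \forall s\Big\}.
\]
We fix $\lambda_1=\one$ and let $\lambda_2,\dots,\lambda_n$ vary in $\Lambda$.

\emph{Step 1: approximation.} Take increasing finite partitions of $\Omega$ which refine $\{\Omega_s\}$ and generate the Borel sets. Let $X_k$ consist of those $x\in X$ for which every $x_i/e$ is constant on the cells of the $k$th partition. Solving a variational inequality on the finite-dimensional set $\Lambda^{n-1}\times X_k$, we find $(\lambda^k,x^k)$ such that, with $q_i^k=g_i(x_i^k)/\lambda_i^k$ and $p^k=\sum_i(x_i^k/e)q_i^k$,
\begin{align}
\sum_i\langle q_i^k,y_i-x_i^k\rangle&\le0&&(y\in X_k),\label{gal1}\\
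(\nu-\lambda_i^k)\cdot(q_i^k\bx x_i^k-p^k\bx e_i)&\le0&&(\nu\in\Lambda,\ i\ge2).\label{gal2}
\end{align}
Along a subsequence,
\[
\lambda^k\to\lambda,\quad x^k\rightharpoonup x\in X,\quad q_i^k\rightharpoonup\bar q_i,\quad p^k\rightharpoonup p,\quad q_i^k\bx(x_i^k-x_i)\to\delta_i\in\R^S .
\]
Here $a\le\lambda_i\bar q_i\le b$ and $0\le p\le3\kappa b$. In (\ref{gal1}), give all of $e$ on a cell $A$ of some fixed partition to agent $j$, and leave $x^k$ unchanged elsewhere. In the limit we get $\int_A(p-\bar q_j)e\,d\mu\ge0$. Hence $p\ge\bar q_j$ for every $j$.

\emph{Step 2: the defects $\delta_i$ belong to $W$.} Since $\sum_iq_i^kx_i^k=p^ke$,
\begin{equation}\label{defect}
\sum_i\delta_i=\sum_i(p-\bar q_i)\bx x_i\in\R^S_+ .
\end{equation}
Monotonicity gives
\[
\lambda_i\cdot\delta_i=\lim_k\langle g_i(x_i^k)-g_i(x_i),x_i^k-x_i\rangle\le0 .
\]
Moreover $\delta_{is}=0$ for $s\notin N$, by norm compactness. Under (i), all vectors of $W^\perp_{++}$ are proportional on $N$. Under (ii), $\delta_i\le0$ for all agents but one. In either case there is $i_0$ such that
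\begin{equation}\label{neg}
\nu\cdot\delta_i\le0\qquad(\nu\in W^\perp_{++},\ i\ne i_0).
\end{equation}
Therefore $\lambda_{i_0}\cdot\delta_i\le0$ for all $i$, including $i_0$. By (\ref{defect}), all these numbers vanish, $\sum_i\delta_i=0$, and $(p-\bar q_i)x_i=0$. For $i\ne i_0$, the linear form $\nu\mapsto\nu\cdot\delta_i$ on $W^\perp$ then has a local maximum at $\lambda_{i_0}$ by (\ref{neg}), so it is zero. Thus $\delta_i\in W$ for $i\ne i_0$, and hence also for $i_0$.

\emph{Step 3: the budgets.} Let $w_i=p\bx(x_i-e_i)$. The last factor in (\ref{gal2}) tends to $w_i+\delta_i$. By Step 2,
\begin{equation}\label{lamvi}
\nu\cdot w_i\le\lambda_i\cdot w_i\qquad(\nu\in\Lambda,\ i\ge2).
\end{equation}
Since $p\ge a/\lambda_j$, we have for all $i,j,s$
\begin{equation}\label{bound}
\lambda_i\cdot w_i=\langle\lambda_i\bar q_i,x_i\rangle-\langle\lambda_ip,e_i\rangle\le B\Big(1-\frac{\lambda_{is}}{\kappa\lambda_{js}}\Big).
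\end{equation}
Let $i\ge2$. Taking $\nu=\one/(3\kappa)$ in (\ref{lamvi}) gives $\lambda_i\cdot w_i\ge-B$. So $\lambda_{is}\le2\kappa$, by (\ref{bound}) with $j=1$. We may therefore take $\nu=\lambda_i+\kappa\one$, which gives $\one\cdot w_i\le0$. As $\sum_iw_i=0$, we get $\lambda_1\cdot w_1\ge0$. Then (\ref{bound}) with $i=1$ yields $\lambda_{js}\ge1/\kappa$ for all $j,s$. Each $\lambda_i$ is thus interior to $\Lambda$ relative to $W^\perp$. By (\ref{lamvi}), $w_i\in W$ for $i\ge2$, and hence also for $i=1$.

\emph{Step 4: optimality.} For $y\in M_i(p)$, monotonicity gives $\langle g_i(y),y-x_i^k\rangle\le\langle g_i(x_i^k),y-x_i^k\rangle$. Since $\lambda_i\cdot\delta_i=0$, passing to the limit yields
\[
\langle g_i(y),y-x_i\rangle\le\langle\lambda_i\bar q_i,y-x_i\rangle\le\langle\lambda_ip,y-x_i\rangle\le0 .
\]
Replace $y$ by $x_i+t(y-x_i)$, divide by $t$ and let $t\downarrow0$. Then $\langle F_i(x_i),y-x_i\rangle\ge0$. As $x\in X$, the pair $(p,x)$ solves (\ref{qvi}).
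\end{proof}

\subsection{Case of Incomplete Markets and Non-separable Operators}

We first work in a model space with two markets, each a copy of $[0,1]$, and with total endowment $1$. Thus $L=H\times H$, where $H=L^2[0,1]$. Let $C=\{z\in H:0\le z\le1\}$. For $\Phi:C\to H$ put
\[
\mathrm{Sol}(\Phi)=\{z\in C:\langle\Phi(z),z'-z\rangle\ge0\text{ for all }z'\in C\}.
\]
We write $\Delta_V$ for the gap function of a family $V$ of utilities on the model space. The next proposition shows that two agents who weight the two markets differently can reproduce a non-monotone problem.

\begin{proposition}\label{encode}
Let $\lambda$ be a strictly positive invertible $2\times2$ matrix. Let $\Phi:C\to H$ be Lipschitz with $\sup_z\|\Phi(z)\|_\infty<\infty$. There are smooth utilities $V_1,V_2$ on $H\times H$, with $1$-Lipschitz gradients and $\frac12\le\nabla V_i/\lambda_i\le\frac32$, and a constant $c$ with the following property. If $x_1=(y,z)\in C\times C$ and $x_2=1-x_1$, then
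\begin{equation}\label{est}
\|y-z\|+\max_{z'\in C}\langle\Phi(z),z-z'\rangle\le c\sqrt{\Delta_V(\lambda,x)} .
\end{equation}
Moreover, $\Delta_V(\lambda,x)=0$ if and only if $y=z\in\mathrm{Sol}(\Phi)$.
\end{proposition}

\begin{proof}
The numbers $\alpha_i=\lambda_{i1}/\lambda_{i2}$ are distinct. Put
\begin{equation}\label{h}
h(z)=\frac{\Phi(z)-(\alpha_1+\alpha_2)z}{\alpha_2-\alpha_1}.
\end{equation}
Lemma \ref{interp} gives convex functions $\phi^\pm$ on $H\times H$ whose gradients are Lipschitz and uniformly bounded in $L^\infty$, with $\nabla\phi^\pm(z,0)=(z,\pm h(z))$ on $C$. Let $\varrho(0)=0$ and $\varrho'(\tau)=\max\{-1,\min\{\tau,1\}\}$, and set
\[
\Theta^\pm(y,z)=\phi^\pm(z,y-z)+\tfrac12\int_0^1\varrho(y-z)\,dt .
\]
These functions are convex, their gradients are Lipschitz and uniformly bounded in $L^\infty$, and
\[
\nabla\Theta^\pm(z,z)=(\pm h(z),\,z\mp h(z))\qquad(z\in C).
\]
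For $u\in H\times H$ define
\[
V_1(u)=\langle\lambda_1,u\rangle-\eta\lambda_{11}\Theta^+(u),\qquad
V_2(u)=\langle\lambda_2,u\rangle-\eta\lambda_{21}\Theta^-(1-u).
\]
For small $\eta>0$ these are smooth utilities with the required bounds.

At the allocation $x$ we have $q_2-q_1=\eta\,(A_1(y,z),A_2(y,z))$, where
\[
A_1=\nabla_y\Theta^++\nabla_y\Theta^-,\qquad A_2=\alpha_1\nabla_z\Theta^++\alpha_2\nabla_z\Theta^- .
\]
By (\ref{gap}),
\begin{equation}\label{split}
\Delta_V(\lambda,x)/\eta=\max_{y'\in C}\langle A_1(y,z),y-y'\rangle+\max_{z'\in C}\langle A_2(y,z),z-z'\rangle,
\end{equation}
and both terms are non-negative. On the diagonal, $A_1(z,z)=0$ and $A_2(z,z)=\Phi(z)$. Convexity of $\phi^\pm$ and the bound $|y-z|\le1$ give
\[
\langle A_1(y,z),y-z\rangle=\langle A_1(y,z)-A_1(z,z),y-z\rangle\ge\|y-z\|^2 .
\]
Hence $\|y-z\|^2\le\Delta_V/\eta$, and
\[
\max_{z'\in C}\langle\Phi(z),z-z'\rangle\le\Delta_V/\eta+\mathrm{Lip}(A_2)\,\|y-z\| .
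\]
Since $\Delta_V(\lambda,\cdot)$ is bounded, (\ref{est}) follows. The last assertion follows from (\ref{est}) and (\ref{split}).
\end{proof}

In QVI (\ref{qvi}) the matrix $\lambda$ is an unknown. We now exclude a whole range of matrices at once, by altering an economy on a set of small measure. Let $\lambda|_N$ be the submatrix formed by the columns in $N$.

\begin{proposition}\label{plant}
Let $|N|\ge2$ and $\kappa>1$, and let $\E=(U_i,e_i)$ be a smooth economy. There are sets $G\subset\Omega$ of arbitrarily small measure and smooth economies $\E^G=(U_i^G,e_i)$ such that:
\begin{itemize}
\item[(i)] $U_i^G(x)=U_i(x1_{\Omega\setminus G})+\Gamma_i(x)$, where $\Gamma_i$ depends only on $x1_G$, $\Gamma_i(0)=0$, and $\frac1{4\kappa}\le\nabla\Gamma_i\le2\kappa$ on $G$;
\item[(ii)] the gap function of $\E^G$ satisfies $\inf_{x\in X}\Delta(\lambda,x)>0$ for every $\lambda\in[1/\kappa,\kappa]^{n\times S}$ with $\operatorname{rank}\lambda|_N\ge2$;
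\item[(iii)] $\E^G\to\E$ as $\mu(G)\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
Say that a family $V=(V_1,\dots,V_n)$ of smooth utilities on the model space \emph{blocks} a strictly positive $n\times2$ matrix $\lambda$ if $\inf_x\Delta_V(\lambda,x)>0$. The function $\Delta_V(\cdot,x)$ is continuous, uniformly in $x$. So the set blocked by $V$ is open.

We claim that each $\lambda\in[1/\kappa,\kappa]^{n\times2}$ of rank two is blocked by some family. We may suppose that its first two rows are independent. The set $C$ is not totally bounded, so Theorem \ref{LS} provides a map $\gamma$. Take $V_1,V_2$ from Proposition \ref{encode} with $\Phi(z)=z-\gamma(z)$, and put $V_i(u)=\frac14\langle\lambda_i,u\rangle$ for $i\ge3$.

Suppose that $\Delta_V(\lambda,x^k)\to0$. For $i\ge3$ we have $P-q_i\ge\frac14$, so $x_i^k\to0$ in $L^1$. Being bounded by $1$, these functions tend to zero in $L^2$. Since $\Delta_V(\lambda,\cdot)$ is uniformly continuous, we may hand them to agent $2$ and assume $x_i^k=0$ for $i\ge3$. The gap is then that of the first two agents. Writing $x_1^k=(y^k,z^k)$ and taking $z'=\gamma(z^k)$ in (\ref{est}), we get $\|z^k-\gamma(z^k)\|\to0$. This contradiction proves the claim.

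By the Lindel\"of property, countably many of these families $V^1,V^2,\dots$ block all matrices of rank two in $[1/\kappa,\kappa]^{n\times2}$. Their gradients are $1$-Lipschitz and lie between $\frac1{4\kappa}$ and $2\kappa$. Subtracting constants, we assume $V_i^l(0)=0$.

Let $\beta=(r,s,l)$ run over the triples with $r<s$ in $N$ and $l\ge1$. Choose pairwise disjoint atomless Borel sets $B_\beta\subset\Omega_r$ and $B'_\beta\subset\Omega_s$ with
\[
\int_{B_\beta}e\,d\mu=\int_{B'_\beta}e\,d\mu=\epsilon_\beta>0 .
\]
Their union $G$ has measure as small as we please if $\sum\epsilon_\beta$ is small. By the isomorphism theorem for standard measure spaces, each of these sets, with the measure $e\,d\mu/\epsilon_\beta$, can be identified with $[0,1]$. Let $E_\beta x\in H\times H$ be the pair of restrictions of $x/e$ to $B_\beta$ and $B'_\beta$, and put
\[
\Gamma_i(x)=\sum_{\beta=(r,s,l)}\epsilon_\beta V_i^l(E_\beta x).
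\]
The series is dominated by $2\kappa\int_G|x|\,d\mu$, and $\sum_\beta\epsilon_\beta\|E_\beta x\|^2=\int_Gx^2/e\,d\mu$. Hence $\Gamma_i$ is concave with Lipschitz gradient. On $B_\beta\cup B'_\beta$ this gradient equals $\nabla V_i^l(E_\beta x)$, under our identification. So the formula in (i) defines smooth utilities.

If $\operatorname{rank}\lambda|_N\ge2$, two columns $r<s$ in $N$ form a matrix $\lambda'$ of rank two. It is blocked by some $V^l$. For $x\in X$ and $\beta=(r,s,l)$, the family $(E_\beta x_i)_i$ is an allocation of the model space. Restricting the integral (\ref{gap}) to $B_\beta\cup B'_\beta$ gives
\[
\Delta(\lambda,x)\ge\epsilon_\beta\,\Delta_{V^l}\big(\lambda',(E_\beta x_i)_i\big).
\]
This proves (ii). Finally, if $\nabla U_i$ is $\ell$-Lipschitz and bounded above by the constant $b$, then for $0\le x\le R$,
\[
\|\nabla U_i^G(x)-\nabla U_i(x)\|\le(\ell R+b+2\kappa)\sqrt{\mu(G)} .
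\]
This proves (iii).
\end{proof}

We can now characterize the market structures for which the problem is always solvable.

\begin{theorem}\label{dichotomy}
For a transfer space $W$, the following are equivalent:
\begin{itemize}
\item[(i)] $W$ is complete on $N$;
\item[(ii)] QVI (\ref{qvi}) has a solution for every $n$ and all data satisfying (H1) and (H2);
\item[(iii)] QVI (\ref{qvi}) has a solution for every $n$ and every smooth economy.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{existence} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Suppose that (i) fails, so that $S\ge|N|\ge2$. Take $n=S$ and $\kappa=S^2+2$. Let $\omega_{is}$ equal $S+1$ if $i=s$ and $S$ otherwise. Consider the smooth economy given by
\[
e_i=\frac{\omega_{is}}{\mu(\Omega_s)}\ \text{ on }\Omega_s,\qquad U_i(x)=\sum_su(\langle1,x\rangle_s),
\]
where $u(0)=0$ and $u'(c)=\max\{1,\min\{\kappa-c,\kappa\}\}$. On $[0,S^2+1]$ we have $u(c)=\kappa c-c^2/2$. We show that $\E^G$ has no solution when $\mu(G)$ is small. Below, $o(1)$ refers to $\mu(G)\to0$ and is uniform over solutions.

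Let $(p,x)$ be a solution with multipliers $\lambda$, and put $c_{is}=\int_{\Omega_s\setminus G}x_i\,d\mu\in[0,S^2+1]$. By concavity, $x_i$ maximizes $U_i^G$ on $M_i(p)$, so $U_i^G(x_i)\ge U_i^G(e_i)$. Summing over $i$ and using $\sum c_{is}=\sum\omega_{is}+o(1)$, we find
\[
\sum_{i,s}(c_{is}-S)^2\le\sum_{i,s}(\omega_{is}-S)^2+o(1)=S+o(1)<S^2 .
\]
Hence every $c_{is}$ is positive. On $\Omega_s\setminus G$, each $q_i$ is the constant $(\kappa-c_{is})/\lambda_{is}$. As $\Delta=0$, all these constants equal $p$. After rescaling we may therefore assume that $p=1$ outside $G$ and $\lambda_{is}=\kappa-c_{is}\in[1,\kappa]$.

It follows that $p\le2\kappa$ on $G$, so $w_{is}=c_{is}-\omega_{is}+o(1)$ and
\[
\lambda_{is}+w_{is}=\kappa-\omega_{is}+o(1).
\]
The matrix $(\kappa-\omega_{is})$ has eigenvalues $-1$ and $S(\kappa-S)-1$, so it is invertible. Thus the vectors $\lambda_i+w_i$ span $\R^S$. Since $\lambda_i\in W^\perp$ and $w_i\in W$, the $\lambda_i$ span $W^\perp$. Consequently $\operatorname{rank}\lambda|_N\ge2$, and $\Delta(\lambda,x)=0$ contradicts Proposition \ref{plant}(ii).
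\end{proof}

The preceding proof used one particular economy. We next show that the failure is typical.

\begin{theorem}\label{generic}
Let $n,S\ge2$, let every market be diffuse, and put $d=\min\{n,S\}-2$. There is a set of smooth economies with $n$ agents, open and dense for the topology (\ref{top}), for which QVI (\ref{qvi}) has no solution for any transfer space $W$ with $\dim W\le d$. On the other hand, every smooth economy has a solution for some $W$ with $\dim W\le d+1$.
\end{theorem}

\begin{proof}
Call a strictly positive matrix $\lambda$ \emph{admissible} for $\E$ if there are $x^k\in X$ such that $\Delta(\lambda,x^k)\to0$ and $w(\lambda,x^k)\to w$, where
\begin{equation}\label{adm}
\operatorname{rank}w\le d,\qquad\lambda_i\cdot w_i\ge0\ \text{ for all }i.
\end{equation}
Rescaling preserves admissibility. By Lemma \ref{kkt}, the multipliers of a solution with $\dim W\le d$ are admissible.

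\emph{Step 1: admissibility passes to limits.} Let $\E^k\to\E$, let $\lambda^k$ be admissible for $\E^k$, and let $\lambda^k\to\lambda$ with $\lambda$ strictly positive. Choose an allocation $x^k$ of $\E^k$ whose gap is at most $1/k$ and whose matrix $w(\lambda^k,x^k)$ is within $1/k$ of one satisfying (\ref{adm}) for $\lambda^k$. Put $\tilde x_i^k=x_i^ke/e^k$, where $e^k$ is the total endowment of $\E^k$. Then $\tilde x^k\in X$ and $\|\tilde x_i^k-x_i^k\|_\infty\to0$. By (\ref{top}) and the Lipschitz continuity of $\nabla U_i$,
\[
\|\nabla U_i^k(x_i^k)-\nabla U_i(\tilde x_i^k)\|\to0 .
\]
So the values of $\Delta$ and $w$ at $(\lambda,\tilde x^k)$ in $\E$ differ by $o(1)$ from those at $(\lambda^k,x^k)$ in $\E^k$. The matrices $w$ are bounded and the conditions (\ref{adm}) are closed. Hence $\lambda$ is admissible for $\E$.

\emph{Step 2: the economies with no admissible matrix of rank one are dense.} Start from any smooth economy and let $R=\|e\|_\infty$. Add to each utility a small multiple of $\int\varsigma(x)\,d\mu$, where $\varsigma'(c)=\max\{0,\min\{R-c,R\}\}$. We may thus assume that each $F_i$ is strongly monotone on $[0,e]$, with some modulus $\sigma>0$.

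After rescaling, a matrix of rank one has rows $t_i\one$ with $t_1=1$. We denote it by $t$, and write $q_t(x)=(g_i(x_i)/t_i)_i$. The variational inequality for $-q_t$ on $X$ has a unique solution $x(t)$. For $x\in X$, strong monotonicity gives
\begin{equation}\label{strong}
\frac{\sigma}{\max_it_i}\|x-x(t)\|^2\le\langle q_t(x),x(t)-x\rangle\le\Delta(t,x).
\end{equation}
For $x=x(t')$, the middle term is at most $\langle q_t(x)-q_{t'}(x),x(t)-x\rangle$. Hence $x(t)$ is locally Lipschitz in $t$. So are $w(t)=w(t,x(t))$ and the positive numbers $\rho_s(t)=\langle P(t,x(t)),1\rangle_s$.

Let $Y$ be the space of $n\times S$ matrices with zero column sums. Let $Y_0\subset Y$ consist of those which also have zero row sums, and put $Z=\{\zeta\in Y_0:\operatorname{rank}\zeta\le d\}$. If $t$ is admissible, then (\ref{strong}) shows that $w(t)$ satisfies (\ref{adm}). Its row sums are non-negative and add up to zero, so $w(t)\in Z$.

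Now replace $e_i$ by $e_i+\tau_i$, for a small $\tau\in Y$. This leaves $X$, $x(t)$ and $\rho(t)$ unchanged, and replaces $w_{is}(t)$ by $w_{is}(t)-\rho_s(t)\tau_{is}$. If the new economy has an admissible $t$, then $\tau$ lies in the image of $(0,\infty)^{n-1}\times Z$ under the locally Lipschitz map
\[
(0,\infty)^{n-1}\times Y_0\to Y,\qquad(t,\zeta)\mapsto\Big(\frac{w_{is}(t)-\zeta_{is}}{\rho_s(t)}\Big)_{i,s}.
\]
Both sides have dimension $(n-1)S$. Since $Y_0$ contains matrices of rank $d+1$, the set $Z$ is a proper algebraic subset of $Y_0$ and so is Lebesgue null. The image is therefore null in $Y$. We can choose $\tau$ outside it and arbitrarily small.

\emph{Step 3: removing the remaining matrices.} Let $\E$ have no admissible matrix of rank one. The right side of (\ref{ratio}) is bounded by some $\kappa>1$, uniformly over all economies in an open neighbourhood $\mathcal N$ of $\E$ and all their allocations. Rescaling to $\lambda_1=\one$ thus puts the multipliers of any solution of an economy in $\mathcal N$ into $Q=[1/\kappa,\kappa]^{n\times S}$.

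By Step 1, the set $\mathcal A$ of economies having an admissible matrix in $Q$ is closed. Hence $\mathcal N\setminus\mathcal A$ is open, and its members have no solution with $\dim W\le d$.

Take economies $\E^{G_k}\to\E$ from Proposition \ref{plant}, with this $\kappa$. As all markets are diffuse, every matrix in $Q$ which is admissible for $\E^{G_k}$ has rank one. If infinitely many $\E^{G_k}$ belonged to $\mathcal A$, Step 1 would give an admissible matrix of rank one for $\E$. So $\E^{G_k}\in\mathcal N\setminus\mathcal A$ for large $k$. Together with Step 2, this proves the first assertion.

For the second, use Theorem \ref{existence} to solve the problem with $W=\one^\perp$. By Lemma \ref{kkt}, the solution persists when $W$ is replaced by the span of $w_1,\dots,w_n$. This span has dimension at most $\min\{n,S\}-1$.
\end{proof}

\section{Application to Dynamic Radner Equilibrium Problem}

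We now consider $m$ goods consumed in continuous time. Let $I$ be the disjoint union of bounded intervals $I_1,\dots,I_S$ of positive length. These may be successive accounting periods in $[0,T]$, or one interval for each node of a finite event tree. We take $\Omega_s=I_s\times\{1,\dots,m\}$. Then $L=L^2(I,\R^m)$ and every market is diffuse.

\begin{definition}
A pair $(p,x)$ with $p\in L_+$ is a dynamic Radner equilibrium for $W$ if each $x_i$ maximizes $U_i$ on $M_i(p)$ and $\sum_ix_i(t)=\sum_ie_i(t)$ for almost all $t\in I$.
\end{definition}

Markets clear here at almost every instant, as in \cite{Bewley}, whereas \cite{SV} requires clearing only after integration over time. For $S=1$ our equilibria are therefore also equilibria in the sense of \cite{SV}, once $p$ is normalized. Our non-existence statements concern instantaneous clearing.

Besides smooth utilities, we consider the following class. It is assumption (A1) of \cite{SV} with positive marginal utilities.
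\begin{itemize}
\item[(A)] $U_i(x)=\int_Iu_i(t,x(t))\,dt$, where $u_i$ is measurable in $t$ and $u_i(\cdot,0)$ is integrable. The function $u_i(t,\cdot)$ is concave and $C^1$ on $\R^m_+$, with strictly positive partial derivatives. Moreover $|\nabla u_i(t,v)|\le C_i|v|+k(t)$ for some constant $C_i$ and some $k\in L^2(I)$.
\end{itemize}

\begin{lemma}\label{equiv}
Assume (H1), and let each $U_i$ be smooth or satisfy (A). Then (H2) holds for $F_i=-\nabla U_i$, and the dynamic Radner equilibria are exactly the solutions of QVI (\ref{qvi}).
\end{lemma}

\begin{proof}
Under (A), $F_i$ is a continuous monotone Nemytskii operator. On $[0,e]$, the $j$th component of $g_i$ lies between $\min_{0\le v\le e(t)}\partial_ju_i(t,v)>0$ and $C_i|e(t)|+k(t)$. Taking the minimum and the maximum of the agents' bounds gives (H2). By concavity, $x_i$ maximizes $U_i$ on $M_i(p)$ if and only if it solves the $i$th inequality in (\ref{qvi}). Market clearing implies the price inequality, and every solution clears the markets by Lemma \ref{kkt}.
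\end{proof}

\begin{theorem}\label{application}
In the time-dependent economy the following statements hold.
\begin{itemize}
\item[(a)] Assume (H1). Let all utilities satisfy (A), except possibly one, which is smooth. Then an equilibrium exists for every transfer space.
\item[(b)] All smooth economies have an equilibrium for $W$ if and only if $\dim W=S-1$.
\item[(c)] Let $n,S\ge2$. An open dense set of smooth economies with $n$ agents has no equilibrium with any system of $J\le\min\{n,S\}-2$ assets, each traded in one market. The payoffs may be nominal, real, or any functions of the prices.
\end{itemize}
\end{theorem}

\begin{proof}
Under (A), $F_i$ is monotone at each instant and hence asymptotically separable. So (a) and (b) follow from Lemma \ref{equiv} and Theorems \ref{existence} and \ref{dichotomy}. For (c), suppose that an equilibrium exists. At its prices, the net payoffs of all portfolios form a subspace $W\subset\R^S$ with $\dim W\le J$, and the budget sets are the sets $M_i(p)$. We have $W\cap\R^S_+=\{0\}$, since otherwise no agent has an optimal plan. Theorem \ref{generic} now applies.
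\end{proof}

By (a), a smooth economy without equilibrium needs at least two agents outside the class (A). By (b), it needs at least two budgets. We finish with this smallest case. Let $I_1=[0,1)$, $I_2=[1,2)$, $m=n=2$ and $W=\{0\}$, and give each agent the constant endowment $(1,\frac12)$. Superscripts denote goods, and $L^2(I)$ is identified with $H\times H$. Fix an irrational $\theta$, and write $t\oplus\theta$ for $t+\theta$ modulo $1$.

\begin{theorem}\label{universal}
In this setting the following statements hold.
\begin{itemize}
\item[(a)] Let $\Phi:C\to H$ be Lipschitz with $\sup_z\|\Phi(z)\|_\infty<\infty$. There are smooth utilities for which the equilibrium consumption paths $x_1^2$ are exactly the pairs $(z,z)$ with $z\in\mathrm{Sol}(\Phi)$.
\item[(b)] There are smooth utilities of the form
\[
U_i(x)=\int_0^1u_i\big(t,\,x(t),\,x(1+t),\,x(1+(t\oplus\theta))\big)\,dt,
\]
with $u_i$ continuous and concave in the consumption variables, for which no equilibrium exists.
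\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\lambda^0$ have rows $(1,2)$ and $(1,1)$. Take $V_1,V_2$ from Proposition \ref{encode} for $\lambda^0$ and $\Phi$, and put
\[
U_i(x)=\langle\lambda_i^0,x^1\rangle+V_i(x^2).
\]
Let $(p,x)$ be an equilibrium with multipliers $\lambda$. On $I_s$ we have $p^1=\max_i\lambda^0_{is}/\lambda_{is}$, and we rescale so that $p^1=1$. Then $\lambda\ge\lambda^0$, so $p^2\le\frac32$. The condition $w_i=0$ reads
\begin{equation}\label{num}
\int_{I_s}x_i^1\,dt=1-\int_{I_s}p^2\,(x_i^2-\tfrac12)\,dt .
\end{equation}
The right side is at least $\frac14$. Both agents therefore consume good $1$ in both periods, which forces $\lambda=\lambda^0$. Hence $\Delta_V(\lambda^0,x^2)=0$, and $x_1^2=(z,z)$ with $z\in\mathrm{Sol}(\Phi)$.

Conversely, given such a $z$, put $x_1^2=(z,z)$, $x_2^2=1-x_1^2$, $p^1=1$ and $p^2=\max_i\nabla V_i(x_i^2)/\lambda_i^0$. On each period let $x_i^1$ be the constant determined by (\ref{num}). These constants are positive and add up to $2$. The conditions of Lemma \ref{kkt} hold with $\lambda=\lambda^0$.

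(b) Define a Lipschitz map $\gamma:C\to C$ by
\[
\gamma(z)(t)=\frac{\exp(t)\,(1-\zeta)}{\zeta+\exp(t)\,(1-\zeta)},\qquad\zeta=z(t\oplus\theta),
\]
and put $\Phi(z)=z-\gamma(z)$. Testing with $z'=\gamma(z)$ shows that any $z\in\mathrm{Sol}(\Phi)$ is a fixed point of $\gamma$. For such a $z$, the function $\xi=\log(z/(1-z))$, with values in $[-\infty,\infty]$, satisfies
\[
\xi(t)=t-\xi(t\oplus\theta)\quad\text{a.e.}
\]
The rotation by $\theta$ interchanges the disjoint sets $\{\xi=\infty\}$ and $\{\xi=-\infty\}$. They have equal measure and are invariant under the ergodic rotation by $2\theta$, so both are null. Then $\chi=\exp(2\pi\mathrm{i}\xi)$ has modulus one and satisfies $\chi(t)\chi(t\oplus\theta)=\exp(2\pi\mathrm{i}t)$. Therefore
\[
\chi(t\oplus2\theta)=\exp(2\pi\mathrm{i}\theta)\,\chi(t).
\]
The $j$th Fourier coefficient of $\chi$ must vanish unless $(2j-1)\theta$ is an integer, which never happens. This contradiction shows that $\mathrm{Sol}(\Phi)$ is empty.

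It remains to obtain the integral form. The map (\ref{h}) is now given by $h(z)(t)=h_0(t,z(t),z(t\oplus\theta))$, with $h_0$ smooth on $[0,1]^3$. For each $t$, apply Lemma \ref{interp} to $\pm2h_0(t,\cdot):[0,1]^2\to\R$, with a common constant $\ell$. The formulas in that lemma give jointly continuous functions $\varphi^\pm(t,\cdot)$, convex on $\R^3$, with uniformly bounded and uniformly Lipschitz gradients. Put
\[
\phi^\pm(z,v)=\tfrac12\int_0^1\varphi^\pm\big(t,z(t),z(t\oplus\theta),v(t)\big)\,dt .
\]
These functions are convex, and their gradients are Lipschitz and uniformly bounded in $L^\infty$. As the rotation preserves measure, $\nabla\phi^\pm(z,0)=(z,\pm h(z))$ on $C$. They can therefore be used in the proof of Proposition \ref{encode}. The utilities built in (a) then have the stated form.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(a)] For $S=1$, Theorem \ref{application}(a) removes the compactness hypothesis from \cite[Theorem 4.1(a)]{SV} when (H1) holds and marginal utilities are positive. Results of this kind for a single budget are known; see \cite{AM89}.
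\item[(b)] Bounds on short sales, as in \cite{Radner}, do not restore existence. Suppose that agent $i$ may use only a convex set $W_i\subset W$ containing $0$. In Lemma \ref{kkt}, $\lambda_i$ is then a strictly positive normal vector to $W_i-\R^S_+$ at $w_i$. Hence $w_i\in W_i$ and $\lambda_i\cdot w_i\ge0$, while $\Delta=0$ and (\ref{ratio}) still hold. The non-existence part of Theorem \ref{generic} uses nothing else.
\item[(c)] Nor does it help to pass to $L^\infty$ and allow positive finitely additive prices. Suppose that such an equilibrium price $p$ of a smooth economy is not countably additive. Then there are sets $E_k$ in one market $\Omega_s$, with $\mu(E_k)\to0$, and an agent $i$ with $\inf_kp(x_i1_{E_k})>0$. For large $k$, this agent gains by exchanging $x_i1_{E_k}$ for a fixed positive multiple of $1_{\Omega_s}$. So $p\in L^1$, and the proof of Lemma \ref{kkt} shows that $(p,x)$ solves (\ref{qvi}).
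\end{itemize}
\end{remark}

\end{document}
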